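\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\diff}{{\rm d}}
\newcommand{\lev}{L\'evy }
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\wt}{\widetilde}

\title[Sharp bounds for meromorphic approximation]{Sharp bounds on the poles in meromorphic approximation of CGMY scale functions and optimal dividends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The scale function of a spectrally negative \lev process with completely monotone jumps can be approximated by that of a meromorphic \lev process, at the cost of one Cram\'er--Lundberg root for each pole. We ask how sparse the poles can be. For a CGMY target and error $e^{-N}$ on an interval $[0,L]$, we bound the $k$th pole in terms of the $k$th zero of a Bessel function, for all $k$ up to a small multiple of $N^2$. We construct a process that attains all these bounds asymptotically. It follows that, among the processes with no more poles below any level than the approximating $\beta$-process, the smallest error is $\exp(-(\kappa+o(1))/(\beta L))$ as $\beta\downarrow0$, with an explicit $\kappa$. The $\beta$-process itself has error at least of order $\beta$. When the optimal dividend barrier is positive, the same sharp rate holds for the value function, with the barrier in place of $L$. We also find the sharp exponent for poles growing at least like $\beta k^p$. Its order changes at $p=2$.
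\end{abstract}

\maketitle

\noindent{\small\textbf{Key words:} De Finetti's dividend problem; scale functions; meromorphic \lev processes; CGMY process; lower bounds; zeros of Bessel functions}

\section{Introduction}

The dividend problem of de Finetti (1957) asks for the payout policy with the largest expected discounted dividends before ruin. For a spectrally negative \lev surplus, Avram et al.\ (2007) expressed the value of a barrier strategy through the \emph{scale function}. Loeffen (2008) proved that such a strategy is optimal when the \lev density is completely monotone. To solve the problem in this class, one therefore needs the scale function on a bounded interval containing the optimal barrier.

Egami and Yamazaki (2010) proposed to replace the given process by a \emph{meromorphic} one (Kuznetsov et al., 2012), whose \lev density is a positive sum
\[
\sum_{k\ge1}\rho_k e^{-\eta_kz},\qquad z>0,\qquad 0<\eta_1<\eta_2<\cdots.
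\]
The points $-\eta_k$ are the poles of its Laplace exponent. Its scale function is a series over the roots of the Cram\'er--Lundberg equation, and the negative roots interlace with the poles; see also Kuznetsov, Kyprianou and Rivero (2012). The number of poles below a given level is thus, up to one, the number of terms kept when the series is cut at that level.

Egami and Yamazaki bounded the error made in cutting the series. They did not estimate the error made in replacing the process. They suggested that poles growing like a small multiple of a small power of $k$ are effective. They also observed numerically that the $\beta$-family of Kuznetsov (2010a), whose poles have spacing $\beta$, approximates the CGMY model as $\beta\downarrow0$. This paper determines how far that approximation can be improved.

We first show that accuracy forces the poles to be dense. Let the target have the CGMY density $ce^{-\alpha z}z^{-\lambda}$, and let $j_k$ be the $k$th positive zero of $J_{\lambda-1}$. If the error on $[0,L]$ is at most $e^{-N}$, then for each fixed $k$
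\[
\eta_k\le\alpha+(1+o(1))\frac{\pi j_k^2}{2NL},\qquad N\to\infty,
\]
whatever the weights, drift and Gaussian coefficient. This is a special case of one explicit bound that holds for all $k$ up to a small multiple of $N^2$ (Theorem \ref{thm_lower}). That bound extends to targets whose mixing density satisfies a monotonicity condition and a polynomial lower bound, such as Weibull jumps with shape below one.

We then construct, for the CGMY model, one process that attains the bound asymptotically for all these $k$ at once (Theorem \ref{thm_upper}). This gives the optimal rate under the constraint $\eta_k\ge\alpha+\beta(k-1)^p$ (Theorem \ref{thm_rate}). The $\beta$-process satisfies this constraint with equality for $p=1$, and its error is at least of order $\beta$. Under the same constraint the best error is exponentially small. For the value $\lambda=3/2$ used by Egami and Yamazaki it is
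\[
\exp\Big(-\frac{2\pi^3+o(1)}{\beta L}\Big).
\]
The exponent has order $1/\beta$ for $p\le2$ and order $\beta^{-1/(p-1)}$ for $p>2$. If the optimal barrier $a^*$ is positive, the best uniform error of the dividend value function obeys the same law with $L=a^*$ (Theorem \ref{thm_dividend}).

Earlier work on rates has concentrated on finite sums. Hackmann and Kuznetsov (2016) used Pad\'e approximants to construct hyperexponential processes whose Laplace exponents converge geometrically on compact sets. For exponential sums approximating a function with a power singularity or tail, the number of terms is of order $N^2$; see Braess and Hackbusch (2005). Darrow (2026) recently found the sharp constant, with remainder $O(N\log N)$ and with signed weights allowed. He also described how the rates of near-optimal approximants are distributed on the scale $\log\eta\asymp N$. For the related clustering of poles of rational approximants, see Trefethen et al.\ (2021). The constraints studied here are decided by the first $O(N)$ poles, and for $p<2$ by finitely many. These lie within the remainder of Darrow's count. To our knowledge, neither their optimal location nor the resulting rates were known.

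Several of our tools are classical. The lower bound uses a test function that vanishes at the first poles, as in the Chebyshev--Markov--Stieltjes inequalities; Darrow (2026) also uses tests vanishing at the fitted rates. The construction uses quadrature at zeros of Bessel functions, which goes back to Frappier and Olivier (1993). Ogata (2005) combined such formulas with contour integration and a change of variable, and Gorbachev and Ivanov (2015) treated Sturm--Liouville versions. Our contribution is a change of variable for which the two arguments match, and the passage to and from scale functions.

Section \ref{sec_model} recalls the model. Section \ref{sec_lower} gives the bounds on the poles. Section \ref{sec_upper} gives the construction and the optimal rates. Section \ref{sec_examples} treats the $\beta$-family and an example with equally spaced poles. The proofs are collected in the appendix.

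\section{Scale functions and the dividend problem}\label{sec_model}

\subsection{Completely monotone jumps}
Let $\cC$ be the class of spectrally negative \lev processes, other than those with nonincreasing paths, whose jump sizes have a \lev density
\[
f(z)=\int_{(0,\infty)}e^{-\eta z}\rho(\diff\eta),\quad z>0,\qquad\text{where}\quad\int\frac{\rho(\diff\eta)}{\eta(1+\eta)^2}<\infty
\]
and $\rho\ge0$. We write $\Pi(z):=\int_z^\infty f(y)\,\diff y$. The Laplace exponent can be written as
\begin{equation}\label{psi}
\psi(s)=\mu s+\frac12\sigma^2s^2+s(s-1)\int\frac{\rho(\diff\eta)}{\eta(\eta+1)(\eta+s)},\qquad s\in\mathbb C\setminus(-\infty,0),
\end{equation}
with $\mu\in\mathbb R$ and $\sigma\ge0$. Fix $q>0$ and let $\zeta$ be the positive root of $\psi(s)=q$. The scale function $W=W^{(q)}$ is the continuous increasing function on $[0,\infty)$ with Laplace transform $1/(\psi(s)-q)$ for $s>\zeta$. We use the following known results.

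\begin{theorem}[Loeffen, 2008, 2009]
For $X\in\cC$ there is a finite measure $\chi\ge0$ on $[0,\infty)$ such that
\begin{equation}\label{rep}
W(x)=\frac{e^{\zeta x}}{\psi'(\zeta)}-\int e^{-\xi x}\chi(\diff\xi),\qquad x\ge0.
\end{equation}
In particular $W'''>0$, and $W'$ has a unique minimizer $a^*\in[0,\infty)$. The barrier strategy at $a^*$ is optimal in the dividend problem with discount rate $q$, and the value function is
\begin{equation}\label{value}
v(x)=\frac{W(x\wedge a^*)}{W'(a^*)}+(x-a^*)^+.
\end{equation}
\end{theorem}

By \eqref{rep}, $W$ extends analytically to $\re z>0$ and continuously to $\re z\ge0$.

\subsection{Meromorphic and CGMY processes}
Let $\cM\subset\cC$ consist of the processes for which $\rho=\sum_k\rho_k\delta_{\eta_k}$, where $\rho_k>0$ and $0<\eta_1<\eta_2<\cdots$ has no finite accumulation point. We call the $\eta_k$ the \emph{poles}. Finite sums, which give hyperexponential jumps, are allowed; the missing $\eta_k$ are then set to $\infty$. As in the published definition of Kuznetsov et al.\ (2012), no power asymptotics for $\eta_k$ are imposed.

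A \emph{CGMY process} will mean a process in $\cC$, with any drift and Gaussian coefficient, such that
\begin{equation}\label{cgmy}
f(z)=ce^{-\alpha z}z^{-\lambda},\qquad\rho(\diff\eta)=\frac{c}{\Gamma(\lambda)}(\eta-\alpha)^{\lambda-1}1_{\{\eta>\alpha\}}\diff\eta,
\end{equation}
where $c,\alpha>0$ and $0<\lambda<3$.

Throughout, $X$ is the target, and a tilde marks the quantities of an approximating process $\wt X$. The poles $\eta_k$ are always those of $\wt X$. We fix $L>0$ and write $\|\cdot\|_L$ for the supremum norm on $[0,L]$. The constants $C,c_0,c_1,\dots$ are positive. They may depend on $X$, $q$, $L$ and the auxiliary parameters $\delta,\varepsilon,b$, but not on $\wt X$ or on $N,M,k,\beta$.

\section{Bounds on the poles}\label{sec_lower}

\subsection{Analytic continuation of the error}
Define
\[
U(t):=\sinh t\tanh t=\cosh t-\frac1{\cosh t},\qquad T(t):=t+\tanh t,\qquad|\im t|<\frac\pi2.
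\]
Then $U'=T'\sinh t$. Define the increasing function $\Lambda$ on $[0,\infty)$ by
\[
\Lambda(T(t))=U(t),\qquad t\ge0.
\]
Since $\Lambda'(T(t))=\sinh t\ge T(t)/2$, we have
\begin{equation}\label{Lambda}
\Lambda(y)\ge\frac{y^2}4,\qquad\Lambda(y)\sim\frac{y^2}4\quad(y\downarrow0),\qquad\Lambda(y)\sim\frac{e^{y-1}}2\quad(y\to\infty).
\end{equation}

We allow $\wt W$ to be the $\wt q$-scale function of $\wt X$ for an arbitrary $\wt q>0$. This freedom is needed for the dividend problem. The accuracy requirement is
\begin{equation}\label{acc}
\|\wt W-W\|_L\le e^{-N}.
\end{equation}
Let $\omega$ be the harmonic measure of the slit $(0,L]$ in the slit right half-plane, with $\omega=1$ on the slit. The map $t\mapsto iL/\sinh t$ takes the strip $0<\im t<\pi/2$ conformally onto this domain, so
\begin{equation}\label{omega}
\omega(iL/\sinh t)=\frac2\pi\im t.
\end{equation}

\begin{lemma}\label{lem_apriori}
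Let $X\in\cC$. There are constants $s_0$ and $C$ such that the following hold whenever $\wt X\in\cC$, $\wt q>0$, \eqref{acc} holds and $e^{-N}\le W(L/2)/2$.
\begin{enumerate}
\item We have $\wt\zeta\le s_0-1$ and $\wt\sigma\le C$. Moreover $|\wt\psi(s)-\wt q|\le C|s|^3$ if $s$ has distance at least $1$ from $(-\infty,0]$.
\item For $\re z>0$, we have $|W(z)-\wt W(z)|\le C|1+z|e^{s_0\re z-N\omega(z)}$.
\end{enumerate}
\end{lemma}

For a fixed $\alpha\ge0$ put
\begin{equation}\label{eta}
\eta_{[N]}(t):=\alpha+\frac{2N}{\pi L}U(t).
\end{equation}
The next lemma compares the Laplace exponents on a curve that surrounds their singularities.

\begin{lemma}\label{lem_transform}
Let $X\in\cC$, $\alpha\ge0$ and $\varepsilon\in(0,1)$. There are $b\in(0,1)$ and $C$ such that, for all large $N$ and all $\wt X\in\cC$ and $\wt q>0$ satisfying \eqref{acc},
\[
\big|(\psi(-\eta)-q)-(\wt\psi(-\eta)-\wt q)\big|\le C|\eta|^6\exp\Big(-(1-\varepsilon)\frac{2N}\pi\im T(t)\Big)
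\]
whenever $\eta=\eta_{[N]}(t)$ and $\im t=b$.
\end{lemma}

\subsection{Location of the poles}
We make the following assumption on the target.

\medskip
\noindent\textbf{Condition (A).} For some $\alpha\ge0$ and $\lambda>0$, the restriction of $\rho$ to $(\alpha,\infty)$ has density $(\eta-\alpha)^{\lambda-1}\varpi(\eta-\alpha)$. Here $\varpi$ is nonincreasing on $(0,\infty)$, and $\varpi(u)\ge u^{-C}$ for some $C$ and all large $u$.
\medskip

A CGMY process satisfies (A) with constant $\varpi$. Put $\nu:=\lambda-1>-1$ and let $j_1<j_2<\cdots$ be the positive zeros of $J_\nu$. Then
\begin{equation}\label{zeros}
j_k\sim\pi k,\qquad j_k>\pi(k-1).
\end{equation}
The inequality holds because the zeros of $J_\nu$ and $J_{\nu+2}$ interlace, and those of $J_{\nu+2}$ exceed those of $J_{1/2}$. For these and the other standard facts on Bessel functions used below, see Watson (1944).

\begin{theorem}\label{thm_lower}
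Let $X\in\cC$ satisfy \textup{(A)}, and let $\delta>0$. There is $c_0>0$ such that, for all large $N$ and all $\wt X\in\cM$ and $\wt q>0$ satisfying \eqref{acc},
\[
\eta_k\le\alpha+\frac{2N}{\pi L}\,\Lambda\Big((1+\delta)\frac{\pi j_k}N\Big),\qquad1\le k\le c_0N^2.
\]
\end{theorem}

\begin{example}[Weibull jumps]\upshape
The survival function of a Weibull law with shape below one is the Laplace transform of a positive stable density $g$. This density is unimodal and has a power tail. For compound Poisson jumps with this law, $\rho(\diff\eta)$ is a multiple of $\eta g(\eta)\,\diff\eta$. Take $\lambda=2$ and any $\alpha$ beyond the mode of $g$. Then $\varpi(u)$ is a multiple of $(1+\alpha/u)g(\alpha+u)$, so (A) holds.
\end{example}

Theorem \ref{thm_lower} uses the positivity of the weights $\rho_k$. It makes no claim about general phase-type approximations. We prove that it is sharp only for CGMY targets, to which we now turn.

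\section{Optimal approximation of the CGMY process}\label{sec_upper}

From now on $X$ is a CGMY process, and $\wt q=q$ in all statements.

\subsection{An approximation that attains the bounds}
It is enough to approximate the tail of the \lev measure. Define the drift $m$ by
\[
\psi(s)=ms+\frac12\sigma^2s^2+\int_0^\infty\big(e^{-sz}-1+s(z\wedge L)\big)f(z)\,\diff z.
\]

\begin{lemma}\label{lem_transfer}
Let $\wt\Pi$ be the tail of a completely monotone density, with $|\wt\Pi-\Pi|\le\varepsilon_0\Pi$ on $(0,L]$. If $\varepsilon_0$ is small enough, the process with characteristics $(m,\sigma,\wt\Pi)$ belongs to $\cC$, and $|\wt W-W|\le C\varepsilon_0W$ on $[0,L]$, with $C$ independent of $\varepsilon_0$.
\end{lemma}

The function
\[
D(t):=\Big(\frac{T(t)^2}{U(t)}\Big)^{\lambda-1}\frac{T(t)}{\sinh t}
\]
is even, analytic and zero-free for $|\im t|<\pi/2$. Indeed, $\im T(t)$ has the sign of $\im t$, so $T$ vanishes only at $0$. We take the branch with $D(0)>0$. Then $D$ is positive on the real and imaginary axes and bounded on each closed substrip. On $t>0$,
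\begin{equation}\label{jac}
D\,U^{\lambda-1}\diff U=T^{2\lambda-1}\diff T.
\end{equation}

Let $M$ be a large parameter. Define $t_0\in(0,\pi/2)$ by $\eta_{[M]}(it_0)=0$, and put
\begin{equation}\label{tau}
y_0:=\frac M\pi(t_0+\tan t_0),\qquad\tau:=\frac{y_0K_{\nu+1}(y_0)}{K_\nu(y_0)},
\end{equation}
where $K_\nu$ is the modified Bessel function. As $M\to\infty$, we have $\tau\sim y_0\asymp\sqrt M$. The function
\begin{equation}\label{Q}
Q(r):=\frac{rJ_{\nu+1}(r)}{J_\nu(r)}=\sum_{i\ge1}\frac{2r^2}{j_i^2-r^2}
\end{equation}
takes the value $\tau$ exactly once in each interval $(j_{k-1},j_k)$, where $j_0:=0$. Call this point $r_k$, and define $t_k>0$ by $T(t_k)=\pi r_k/M$. Our poles and weights are
\begin{equation}\label{constr}
\eta_k:=\eta_{[M]}(t_k),\qquad\rho_k:=\frac c{\Gamma(\lambda)}\Big(\frac{2\pi}{ML}\Big)^\lambda\frac{2r_k^{2\lambda-1}}{D(t_k)J_\nu(r_k)^2Q'(r_k)}>0.
\end{equation}
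The choice of $\tau$ makes the total rate of the jumps larger than $L$ accurate. An error in that rate would act on $[0,L]$ like a change of $q$.

\begin{proposition}\label{prop_constr}
Let $\pi/6\le b<\pi/2$. For all large $M$, the poles and weights \eqref{constr} satisfy
\[
\Big|\sum_{k\ge1}\frac{\rho_k}{\eta_k}e^{-\eta_kz}-\Pi(z)\Big|\le Ce^{-2bM/\pi}\,\Pi(z),\qquad0<z\le L.
\]
Moreover, $\inf_kr_k/j_k\to1$ as $M\to\infty$.
\end{proposition}

\begin{theorem}\label{thm_upper}
Let $X$ be a CGMY process and let $\delta\in(0,1)$. For all large $N$ there is $\wt X\in\cM$, with the same Gaussian coefficient as $X$, such that $\|\wt W-W\|_L\le e^{-N}$ and
\[
\eta_k\ge\alpha+\frac{2N}{\pi L}\,\Lambda\Big((1-\delta)\frac{\pi j_k}N\Big),\qquad k\ge1.
\]
\end{theorem}

\begin{remark}\upshape
Fix $u>0$ and let $t>0$ solve $U(t)=\pi Lu/2$. By Theorems \ref{thm_lower} and \ref{thm_upper} and \eqref{zeros}, the least number of poles in $(0,Nu]$ that is compatible with \eqref{acc} is
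\[
\Big(\frac{t+\tanh t}{\pi^2}+o(1)\Big)N.
\]
The same is then true of the negative Cram\'er--Lundberg roots in $[-Nu,0)$.
\end{remark}

\subsection{Optimal rates for a given growth of the poles}
For $\beta,p>0$ let
\[
\cM_{\beta,p}:=\{\wt X\in\cM:\ \eta_k\ge\alpha+\beta(k-1)^p\text{ for all }k\ge1\}.
\]
The case $p=1$ contains the $\beta$-process of Section \ref{sec_beta}. Quadratic growth, $p=2$, is that of the $\theta$-family of Kuznetsov (2010b). Put $p_*:=\max(1,p-1)$ and
\[
\kappa_p:=\begin{cases}\displaystyle\frac\pi2\min_{k\ge2}\frac{j_k^2}{(k-1)^p},&0<p<2,\\[3mm]
\displaystyle\Big(2\pi^{2p-1}\inf_{y>0}\frac{\Lambda(y)}{y^p}\Big)^{1/(p-1)},&p\ge2.\end{cases}
\]
By \eqref{Lambda}, $\kappa_2=\pi^3/2$. For $p>2$ the infimum is attained at $y=T(t)$, where $t$ is the positive root of $t=(p-1)\tanh t$.

\begin{theorem}\label{thm_rate}
Let $X$ be a CGMY process and let $p>0$. As $\beta\downarrow0$,
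\[
\inf_{\wt X\in\cM_{\beta,p}}\|\wt W-W\|_L=\exp\Big(-\frac{\kappa_p+o(1)}{(\beta L)^{1/p_*}}\Big).
\]
\end{theorem}

For $p\ge2$ the exponent does not depend on any parameter of the process. For $p<2$ it depends only on $\lambda$.

\subsection{The dividend problem}
The error of the value function is measured on the whole half-line. The optimal barrier selects the relevant interval.

\begin{theorem}\label{thm_dividend}
Let $X$ be a CGMY process with $a^*>0$, and let $p>0$. As $\beta\downarrow0$,
\[
\inf_{\wt X\in\cM_{\beta,p}}\ \sup_{x\ge0}|\wt v(x)-v(x)|=\exp\Big(-\frac{\kappa_p+o(1)}{(\beta a^*)^{1/p_*}}\Big).
\]
The approximations can be chosen so that $|\wt a^*-a^*|$ is also at most of this size.
\end{theorem}

\section{Examples}\label{sec_examples}

\subsection{The $\beta$-family}\label{sec_beta}
The $\beta$-process used by Egami and Yamazaki (2010) to approximate \eqref{cgmy} has \lev density
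\begin{equation}\label{betadens}
f_\beta(z)=ce^{-\alpha z}\Big(\frac\beta{1-e^{-\beta z}}\Big)^\lambda.
\end{equation}
Its poles are $\eta_k=\alpha+\beta(k-1)$.

\begin{proposition}\label{prop_beta}
Let $X$ be a CGMY process. There is $c_1>0$ such that, for $0<\beta\le1$, every $\wt X\in\cC$ with density \eqref{betadens} satisfies $\|\wt W-W\|_L\ge c_1\beta$.
\end{proposition}

In their numerical example $\lambda=3/2$, so $j_k=k\pi$. The constants of Theorem \ref{thm_rate} are then
\[
\kappa_1=2\pi^3\approx62.0,\qquad\kappa_2=\pi^3/2\approx15.5,\qquad\kappa_3\approx9.1.
\]
For $p=1$ the binding constraint is the one on the second pole.

\subsection{Equally spaced poles}
The slow convergence of the $\beta$-family is not caused by the equal spacing of its poles. Its density is a multiple of $e^{-\alpha z}\exp(\lambda\sum_{n\ge1}e^{-n\beta z}/n)$, and it suffices to change the coefficients of this series and shift the poles. Let $R_2(n)$ be the number of pairs of integers whose squares sum to $n$. For $u\in[0,1]$ consider
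\begin{equation}\label{lattice}
f_{\beta,u}(z)=C_{\beta,u}\,e^{-(\alpha+\lambda(1-u)\beta/\pi)z}\exp\Big(\frac\lambda\pi\sum_{n\ge1}\big(1-(-1)^nu\big)\frac{R_2(n)}ne^{-n\beta z}\Big).
\end{equation}
The last factor is a power series in $e^{-\beta z}$ with positive coefficients. The poles therefore form an arithmetic progression with step $\beta$ that starts in $[\alpha,\alpha+\lambda\beta/\pi]$.

\begin{proposition}\label{prop_lattice}
Let $X$ be a CGMY process. For all small $\beta$ there are $u\in[0,1]$, $C_{\beta,u}>0$ and $\wt X\in\cM_{\beta,1}$ with density \eqref{lattice} such that
\[
\|\wt W-W\|_L\le Ce^{-\pi^2/(2\beta L)}.
\]
\end{proposition}

The proof rests on Jacobi's transformation, which also relates the $\theta$-family to half-integer powers. Together with Theorem \ref{thm_rate}, the proposition shows that the best exponent for equally spaced poles in $\cM_{\beta,1}$ has order $1/\beta$. We do not determine the best constant for this smaller class.

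\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem_apriori}}
By \eqref{rep},
\begin{equation}\label{bern}
e^{-\wt\zeta z}\wt W(z)=\wt W(0)+\int\big(1-e^{-(\xi+\wt\zeta)z}\big)\wt\chi(\diff\xi).
\end{equation}
This is nondecreasing for real $z\ge0$. Hence
\[
e^{\wt\zeta L/2}\le\frac{\wt W(L)}{\wt W(L/2)}\le\frac{3W(L)}{W(L/2)},
\]
which gives $s_0$. Since $\wt W$ is increasing, for $s\ge s_0$ we have
\[
0<\wt\psi(s)-\wt q\le\frac{se^{sL/2}}{\wt W(L/2)}\le\frac{2se^{sL/2}}{W(L/2)}.
\]
By \eqref{psi},
\[
(\wt\psi(2s_0)-\wt q)-2(\wt\psi(s_0)-\wt q)=\wt q+\wt\sigma^2s_0^2+2s_0^2\int\frac{\wt\rho(\diff\eta)}{\eta(\eta+s_0)(\eta+2s_0)}.
\]
Thus $\wt q$, $\wt\sigma$ and $\int\eta^{-1}(1+\eta)^{-2}\wt\rho(\diff\eta)$ are bounded. The value of $\wt\psi(s_0)$ then bounds $|\wt\mu|$. If $s$ has distance at least $1$ from $(-\infty,0]$, then
\begin{equation}\label{ratio}
\frac{\eta+1}{|\eta+s|}\le1+|s-1|,\qquad\eta\ge0.
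\end{equation}
Part (1) now follows from \eqref{psi}. It applies in particular to $\wt X=X$ and $\wt q=q$.

For $\re z\ge0$ and $\xi\ge0$,
\[
|1-e^{-\xi z}|\le\min(2,\xi|z|)\le C|1+z|(1-e^{-\xi L}).
\]
So \eqref{bern} gives $|\wt W(z)|\le C|1+z|e^{s_0\re z}$, and likewise for $W$. Put
\begin{equation}\label{E}
E(z):=e^{-s_0z}\big(W(z)-\wt W(z)\big).
\end{equation}
Then $|E(z)/(1+z)|$ is at most $C$ in the right half-plane and at most $e^{-N}$ on $(0,L]$. The two-constants theorem gives (2). \qed

\subsection{Proof of Lemma \ref{lem_transform}}
Write $t=a+ib$ and $\eta=\eta_{[N]}(t)$. Replacing $a$ by $-a$ conjugates $\eta$ and preserves $\im T$, so we assume $a\ge0$. For fixed $b$, the curve $U(\mathbb R+ib)$ has positive distance from $[0,\infty)$. Hence, for large $N$, the point $\eta$ has distance at least $1$ from $[-s_0,\infty)$.

The function $E$ in \eqref{E} grows at most linearly in the closed right half-plane. Rotating the ray of integration therefore continues its Laplace transform $\widehat E$ to $\mathbb C\setminus(-\infty,0]$. The identity
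\[
(\wt\psi(s)-\wt q)-(\psi(s)-q)=(\psi(s)-q)(\wt\psi(s)-\wt q)\widehat E(s-s_0)
\]
holds for real $s>s_0$, and so on $\mathbb C\setminus(-\infty,s_0]$. By Lemma \ref{lem_apriori}(1), it suffices to prove
\begin{equation}\label{goal}
\Big|\int e^{(\eta+s_0)z}E(z)\,\diff z\Big|\le C\exp\Big(-(1-\varepsilon)\frac{2N}\pi\im T(t)\Big).
\end{equation}
Here we may use any path from $0$ to $\infty$ in $\re z\ge0$ that ends with a ray on which the exponential decays.

Write
\[
V:=\frac{\pi L}{2N}(\eta+s_0)=|V|e^{i\gamma},\quad0<\gamma\le\pi,\qquad z=\frac{iL}{Re^{i\theta}},\quad0\le\theta\le\pi.
\]
The difference $V-U(t)$ is a real constant of order $1/N$. If $Re^{i\theta}=\sinh(x+iy)$ with $0\le y\le\pi/2$, then $R\sin\theta=\cosh x\sin y$ and $|\sinh x|\le R$. Thus $y\ge R\sin\theta/\sqrt{1+R^2}$. By \eqref{omega} and Lemma \ref{lem_apriori}(2), the integrand in \eqref{goal} has modulus at most $C|1+z|e^{-2N\Psi/\pi}$, where
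\[
\Psi:=\frac{R\sin\theta}{\sqrt{1+R^2}}+\frac{|V|}R\sin(\gamma-\theta).
\]
We find a path on which $\Psi\ge(1-o(1))\im T(t)$. Here $o(1)$ tends to zero, uniformly in $a$, when first $N\to\infty$ and then $b\downarrow0$.

\emph{Case 1: $a\le\sqrt b$.} Use the ray $\theta=\gamma/2$. On it
\[
\Psi=\sin(\gamma/2)\Big(\frac R{\sqrt{1+R^2}}+\frac{|V|}R\Big),
\]
and $|V|=o(1)$. For $R\le|V|^{1/4}$, the bracket is at least $(1-o(1))2\sqrt{|V|}$ by the inequality of arithmetic and geometric means. For $R>|V|^{1/4}$, its first term alone exceeds $2\sqrt{|V|}$. So $\Psi\ge(1-o(1))2\im\sqrt V$. The functions $\sqrt{U(t)}=t+O(t^3)$ and $T(t)=2t+O(t^3)$ are analytic near $0$ and real on the real axis. Hence $2\im\sqrt V$ and $\im T(t)$ both equal $(1+o(1))2b$.

\emph{Case 2: $a>\sqrt b$.} The function $U'/U=T'/\tanh$ changes by a factor $1+O(\sqrt b)$ along the segment from $a$ to $a+ib$. Therefore
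\[
\log\frac{U(t)}{U(a)}=\frac{ib\,T'(a)}{\tanh a}\big(1+O(\sqrt b)\big)=O(\sqrt b).
\]
Passing from $U(t)$ to $V$ keeps the imaginary part and changes the modulus by a factor $1+O(1/N)$. Thus $\gamma<\pi/2$, and
\[
|V|=(1+o(1))U(a),\qquad\sin\gamma=(1+o(1))\frac{bT'(a)}{\tanh a}.
\]
Define $a_0>0$ by $U(a_0)=|V|$. Since $U/\tanh$ is increasing, $\tanh a_0=(1+o(1))\tanh a$. Put $R_0:=\sinh a_0$, so that
\[
\frac{R_0}{\sqrt{1+R_0^2}}=\frac{|V|}{R_0}=\tanh a_0.
\]
Follow $\theta=\gamma$ from $R=\infty$ to $R=R_0$, then the arc $R=R_0$ to $\theta=0$, and then $\theta=0$ as $R\downarrow0$. On each piece $\Psi\ge\tanh a_0\sin\gamma$. On the arc this uses $\sin\theta+\sin(\gamma-\theta)\ge\sin\gamma$. Finally,
\[
\tanh a_0\sin\gamma=(1+o(1))\,bT'(a)=(1+o(1))\im T(t).
\]

Now fix $b$ so small that $\Psi\ge(1-\varepsilon)\im T(t)$ on the chosen paths for all large $N$. On the final ray we have $\Psi\ge c_2|z|$, and the other pieces have bounded length, uniformly in $a$. So $\int|1+z|e^{-\Psi}|\diff z|\le C$. Write $e^{-2N\Psi/\pi}=e^{-(2N/\pi-1)\Psi}e^{-\Psi}$. Since $\im T$ is bounded on the line, \eqref{goal} follows. \qed

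\subsection{Proof of Theorem \ref{thm_lower}}
Put $d:=\sqrt{1+\delta}$, choose $\varepsilon$ with $1-\varepsilon>1/d$, and take $b$ from Lemma \ref{lem_transform}. We use the variables
\[
\eta=\eta_{[N]}(t),\qquad r=\frac{NT(t)}{\pi d},\qquad|\im t|\le b.
\]
The function $\cosh$ identifies only $t$ and $-t$ in this strip and has positive real part there. Also $w-1/w$ is injective on $\re w>0$. Hence every even analytic function of $t$ is an analytic function of $\eta$ on the image $\Omega$ of the open strip. The boundary $\partial\Omega$ is the image of the line $\im t=b$. For large $N$ it surrounds $[0,\infty)$ at distance at least $1$. A point $\eta>0$ corresponds to a real or purely imaginary $t$, and $r^2$ is real and increasing in $\eta$.

Fix $k\le c_0N^2$, with $c_0\le1$ to be chosen. Put $r_*:=dj_k$ and define $t_*>0$ by $T(t_*)=(1+\delta)\pi j_k/N$, so that $r=r_*$ at $t=t_*$. Suppose that $\eta_k>\eta_{[N]}(t_*)$, allowing $\eta_k=\infty$. We derive a contradiction.

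\emph{Step 1: a test function.} The function $\mathcal J(r):=r^{-\nu}J_\nu(r)$ is even and entire. Since $\nu>-1$, it satisfies $|\mathcal J(r)|\le C(1+|r|)e^{|\im r|}$. For $\phi$ in the real span of $\mathcal J(j_1x),\dots,\mathcal J(j_kx)$, put
\[
P(r):=\int_0^1\phi(x)\mathcal J(rx)x^{2\nu+1}\diff x.
\]
This is real when $r^2$ is real. The span has dimension $k$. We can therefore choose $\phi$ with $\int_0^1\phi^2x^{2\nu+1}\diff x=1$ such that $P$ vanishes at the points corresponding to the finite poles among $\eta_1,\dots,\eta_{k-1}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Pbound}
|P(r)|\le C(1+|r|)e^{|\im r|}.
\end{equation}
Since $\phi(1)=0$, integration by parts gives
\[
r^{\nu+1}P(r)=-\int_0^1\phi'(x)J_{\nu+1}(rx)x^{\nu+1}\diff x.
\]
Plancherel's formula for the Hankel transforms of orders $\nu$ and $\nu+1$ now yields
\begin{equation}\label{ritz}
\int_0^\infty P^2r^{2\nu+1}\diff r=1,\qquad\int_0^\infty r^2P^2r^{2\nu+1}\diff r=\int_0^1\phi'^2x^{2\nu+1}\diff x\le j_k^2.
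\end{equation}
The inequality holds because the $\mathcal J(j_ix)$ are orthogonal eigenfunctions of $-x^{-2\nu-1}(x^{2\nu+1}\phi')'$, with eigenvalues $j_i^2$, that vanish at $1$. Define
\[
g(\eta):=(r^2-r_*^2)P(r)^2D(t)\cosh^{-8}t.
\]
This function is analytic near $\overline\Omega$. It vanishes at the poles before $\eta_k$ and is nonnegative at all the others. Thus
\begin{equation}\label{pos}
\int g\,\diff\wt\rho\ge0.
\end{equation}

\emph{Step 2: the integral against $\rho$.} We have $g\le0$ on $(0,\alpha]$. By (A) and \eqref{jac},
\[
\int g\,\diff\rho\le\Big(\frac{2\pi d^2}{NL}\Big)^\lambda\int_0^\infty(r^2-r_*^2)P(r)^2\Theta(r)r^{2\nu+1}\diff r,\qquad\Theta(r):=\varpi(\eta-\alpha)\cosh^{-8}t.
\]
Since $\Theta$ is nonincreasing, $(r^2-r_*^2)\Theta(r)\le(r^2-r_*^2)\Theta(r_*)$. By \eqref{ritz}, the last integral is at most $-\delta j_k^2\Theta(r_*)$. Condition (A) gives $\Theta(r_*)\ge C^{-1}N^{-C}e^{-Ct_*}$, and $t_*\le T(t_*)\le Ck/N$. Hence
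\begin{equation}\label{neg}
\int g\,\diff\rho\le-C^{-1}N^{-C}e^{-Cc_0N},
\end{equation}
with $C$ independent of $c_0$.

\emph{Step 3: comparison.} For $t=a+iy$ with $0\le y\le b$, we have $|r|\le CN(1+|a|)$, and $r_*\le CN^2$. So \eqref{Pbound} gives
\[
|g(\eta)|\le CN^6(1+|a|)^4e^{-8|a|}e^{2\im r}.
\]
In particular $g(\eta)=O(|\eta|^{-7})$ in $\Omega$ for fixed $N$. By \eqref{psi}, Cauchy's formula and Fubini's theorem, which \eqref{ratio} justifies,
\[
\int g\,\diff\rho=-\frac1{2\pi i}\int_{\partial\Omega}g(\eta)\big(\psi(-\eta)-q\big)\diff\eta.
\]
The same holds for $\wt\rho$, $\wt\psi$ and $\wt q$. On $\partial\Omega$ we have $|\eta|^6|\diff\eta|\le CN^7e^{7|a|}\diff a$ and $\im T\ge b$. Lemma \ref{lem_transform} therefore gives
\[
\Big|\int g\,\diff\rho-\int g\,\diff\wt\rho\Big|\le CN^{13}\exp\Big(-\Big(1-\varepsilon-\frac1d\Big)\frac{2bN}\pi\Big).
\]
For small $c_0$ and large $N$, this contradicts \eqref{pos} and \eqref{neg}. \qed

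\subsection{Proof of Lemma \ref{lem_transfer}}
For $\varepsilon_0<1$, the function $\wt\Pi$ is the tail of a \lev measure, and $\wt X$ has bounded variation exactly when $X$ does. In that case the linear drift of $X$ is $m+\int_0^L\Pi>0$. That of $\wt X$ is then also positive for small $\varepsilon_0$. So $\wt X\in\cC$.

Put $h_0(z):=\int_z^L\Pi(y)\,\diff y$ and $h(z):=m-qz+h_0(z)$ for $z>0$. Fubini's theorem gives
\begin{equation}\label{h}
\frac{\psi(s)-q}{s^2}=\frac{\sigma^2}2+\widehat h(s).
\end{equation}
Let $\diff W$ be the Stieltjes measure of $W$, including the atom $W(0)$ at $0$. Its Laplace transform is $s/(\psi(s)-q)$. So \eqref{h} implies
\[
\tfrac12\sigma^2\,\diff W+(h*\diff W)\,\diff x=\diff x.
\]
Consequently $h_0*\diff W\le1+(|m|+qL)W(L)$ almost everywhere on $[0,L]$. Comparing Laplace transforms once more gives
\[
\wt W-W=(h-\wt h)*\diff W*\diff\wt W\qquad\text{a.e.}
\]
Since $|h-\wt h|\le\varepsilon_0h_0$ on $(0,L]$, we obtain $|\wt W-W|\le C\varepsilon_0\wt W$ almost everywhere on $[0,L]$, and everywhere by continuity. The claim follows when $C\varepsilon_0\le1/2$. \qed

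\subsection{Proof of Proposition \ref{prop_constr} and Theorem \ref{thm_upper}}
As $M\to\infty$ we have $\tau\to\infty$, so $r_k\to j_k$ for each $k$. Since $r_k>j_{k-1}$ and $j_{k-1}/j_k\to1$, it follows that $\inf_kr_k/j_k\to1$.

\emph{Step 1: the kernel.} For $0\le\arg r\le\pi$ put
\[
A(r):=\tau J_\nu(r)-rJ_{\nu+1}(r),\qquad B(r):=\tau H^{(1)}_\nu(r)-rH^{(1)}_{\nu+1}(r),\qquad\Phi(r):=r^{2\nu+1}\frac{B(r)}{A(r)}.
\]
By \eqref{Q}, $\im Q$ has the sign of $\im r^2$, and $Q\le0$ when $r^2\le0$. Hence the zeros of the entire function $r^{-\nu}A(r)$ are the simple zeros $\pm r_k$. Near $0$ we have $\Phi(r)=O(|r|^{2\nu+1}+|r|^{1/2})$, which is integrable.

The formulas $J_\nu(re^{i\pi})=e^{i\pi\nu}J_\nu(r)$ and $H^{(1)}_\nu(re^{i\pi})=-e^{-i\pi\nu}H^{(2)}_\nu(r)$ show that $\Phi(-r)=\overline{\Phi(r)}$ for $r>0$. Since $\re B=A$ there,
\begin{equation}\label{sym}
\Phi(r)+\Phi(-r)=2r^{2\nu+1},\qquad r>0.
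\end{equation}
The Wronskian $J_{\nu+1}Y_\nu-J_\nu Y_{\nu+1}=2/(\pi r)$ gives $B(r_k)=2i/(\pi J_\nu(r_k))$. Also $A'(r_k)=-J_\nu(r_k)Q'(r_k)$. With \eqref{sym}, this yields
\begin{equation}\label{res}
\pi i\operatorname{Res}_{\pm r_k}\Phi=\frac{2r_k^{2\nu+1}}{J_\nu(r_k)^2Q'(r_k)}.
\end{equation}
Finally, $H^{(1)}_\nu(iy)=\frac2{\pi i}e^{-i\pi\nu/2}K_\nu(y)$, so \eqref{tau} says that $B(iy_0)=0$.

\emph{Step 2: the remainder.} Fix $z\in(0,L]$, and put $\eta=\eta_{[M]}(t)$, $r=MT(t)/\pi$ and
\[
G(t):=\frac c{\Gamma(\lambda)}\Big(\frac{2\pi}{ML}\Big)^\lambda\frac{e^{-z\eta}}{\eta D(t)}.
\]
This function is even. By \eqref{cgmy} and \eqref{jac}, $\Pi(z)=\int_0^\infty G\,r^{2\nu+1}\diff r$.

The map $T$ sends $0<\im t\le b$ into the upper half-plane. For large $M$, the only pole of $G$ in this strip is the simple pole $it_0$, and the zero of $B$ at $r=iy_0$ cancels it. We may thus move the integral of $G\Phi\,\diff r$ from the line $\im t=b$ to the real line, indented above $0$ and the points $\pm t_k$.

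To justify this at infinity, note that $r=M(t+1)/\pi+o(1)$ as $\re t\to+\infty$. Choose $a_n\to\infty$ with
\[
\frac M\pi(a_n+1)-\frac{(2\nu+3)\pi}4\in\pi\mathbb Z.
\]
Hankel's asymptotic formulas show that $B/A$ is bounded on the segments $\re t=a_n$, $0\le\im t\le b$. By symmetry it is bounded on $\re t=-a_n$ as well. The factor $e^{-z\eta}$ decays doubly exponentially there, so these segments contribute nothing in the limit.

By \eqref{sym}, \eqref{res} and \eqref{constr}, we obtain
\begin{equation}\label{rem}
\Pi(z)-\sum_{k\ge1}\frac{\rho_k}{\eta_k}e^{-\eta_kz}=\frac12\int_{\im t=b}G\,\Phi\,\diff r.
\end{equation}

\emph{Step 3: the estimate.} Let $t=a+ib$. Then $\im r\ge bM/\pi$ and $\tau=o(|r|)$. Hankel's formulas give
\[
|B(r)|\le C|r|^{1/2}e^{-\im r},\qquad|A(r)|\ge C^{-1}|r|^{1/2}e^{\im r}.
\]
The identity \eqref{jac} holds in modulus for complex $t$. Therefore
\[
|G\,\Phi\,\diff r|\le C|\eta-\alpha|^{\lambda-1}|\eta|^{-1}e^{-z\re\eta-2\im r}|\diff\eta|.
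\]
A direct computation gives
\[
\re\frac1{\cosh t}=\frac{\cosh a\cos b}{\cosh^2a-\sin^2b},\qquad\im\tanh t=\frac{\sin b\cos b}{\cosh^2a-\sin^2b}>0.
\]
Since $z\le L$ and $\sin b\ge1/2$, it follows that
\[
\frac zL\re U(t)+\im T(t)\ge b+\frac zL\cos b\Big(\cosh a-\frac1{\cosh a+\sin b}\Big)\ge b+\frac z{3L}\cos b\cosh a.
\]
On the line, $|\eta-\alpha|$ and $|\eta|$ are comparable to $Me^{|a|}$, and $|\diff\eta|\le CMe^{|a|}\diff a$. So the right side of \eqref{rem} has modulus at most
\[
Ce^{-2bM/\pi}\int_0^\infty(Me^a)^{\lambda-1}e^{-c_3zMe^a}\diff a\le Ce^{-2bM/\pi}\int_{c_3M}^\infty u^{\lambda-2}e^{-zu}\diff u.
\]
Once $c_3M\ge2\alpha$, the last integral is at most $C\Pi(z)$ by \eqref{cgmy}. This proves the proposition.

For the theorem, take $M=(1+\delta/2)N$ and choose $b$ with $2b(1+\delta/2)>\pi$. The proposition and Lemma \ref{lem_transfer} give $\|\wt W-W\|_L\le e^{-N}$ for large $N$. Also $r_k\ge(1-\delta/2)j_k$ for all $k$ when $N$ is large. Hence $\pi r_k/M\ge(1-\delta)\pi j_k/N$. Since $M\ge N$ and $\eta_k=\alpha+\frac{2M}{\pi L}\Lambda(\pi r_k/M)$, the theorem follows. \qed

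\subsection{Proof of Theorem \ref{thm_rate}}
Fix $K>0$ and put $N:=K(\beta L)^{-1/p_*}$.

Suppose that, along a sequence $\beta\downarrow0$, some $\wt X\in\cM_{\beta,p}$ satisfies \eqref{acc}. We allow any $\wt q>0$ here. By Theorem \ref{thm_lower},
\[
\beta(k-1)^p\le\frac{2N}{\pi L}\Lambda\Big((1+\delta)\frac{\pi j_k}N\Big),\qquad k\le c_0N^2.
\]
If $p\le2$, fix $k\ge2$, let $\beta\downarrow0$ and then $\delta\downarrow0$. By \eqref{Lambda}, $K\le\frac\pi2j_k^2/(k-1)^p$. Hence $K\le\kappa_p$; for $p=2$ let $k\to\infty$. If $p>2$, fix $y>0$ and take $k=\lfloor yN/\pi^2\rfloor$. The same limits give $K^{p-1}\le2\pi^{2p-1}\Lambda(y)/y^p$. Again $K\le\kappa_p$.

Conversely, let $K<\kappa_p$ and take the process of Theorem \ref{thm_upper} with small $\delta$. If $p<2$, then \eqref{Lambda} gives
\[
\eta_k-\alpha\ge(1-\delta)^2\frac{\pi j_k^2}{2NL}\ge(1-\delta)^2\frac{\kappa_p}K\,\beta(k-1)^p.
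\]
If $p\ge2$, then \eqref{zeros} and the definition of $\kappa_p$ give
\[
\eta_k-\alpha\ge\frac{2N}{\pi L}\cdot\frac{\kappa_p^{p-1}}{2\pi^{2p-1}}\Big(\frac{(1-\delta)\pi^2(k-1)}N\Big)^p=(1-\delta)^p\Big(\frac{\kappa_p}K\Big)^{p-1}\beta(k-1)^p.
\]
In both cases $\wt X\in\cM_{\beta,p}$ when $\delta$ is small. \qed

\subsection{Proof of Theorem \ref{thm_dividend}}
Fix $L\in(0,a^*)$ and suppose that $\sup_x|\wt v-v|\le e^{-N}$. Since $v'>1$ on $(0,a^*)$, we have $v(a^*)-v(L)>a^*-L$. If $\wt a^*<L$, then $\wt v(a^*)-\wt v(L)=a^*-L$, which is impossible for large $N$. So $\wt a^*\ge L$. By \eqref{value},
\[
\|\theta\wt W-W\|_L\le W'(a^*)e^{-N},\qquad\theta:=W'(a^*)/\wt W'(\wt a^*).
\]
The function $\theta\wt W$ is the $(q/\theta)$-scale function of the process with Laplace exponent $\wt\psi/\theta$. That process has the same poles as $\wt X$. The first part of the preceding proof therefore applies, with $N+O(1)$ in place of $N$. Letting $L\uparrow a^*$ gives the lower bound on the error.

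For the upper bound, fix $L>a^*$, $\varepsilon\in(0,1)$ and a compact interval $I\subset(0,L)$ with $a^*$ in its interior. Take $\wt X\in\cM_{\beta,p}$ satisfying \eqref{acc}, with $N=K(\beta L)^{-1/p_*}$ and $K<\kappa_p$. We have $\omega\ge1-\varepsilon$ on a complex neighborhood of $I$. By Lemma \ref{lem_apriori}(2) and Cauchy's estimates,
\[
|\wt W'-W'|+|\wt W''-W''|\le Ce^{-(1-\varepsilon)N}\qquad\text{on }I.
\]
Since $W''(a^*)=0$ and $W'''>0$, the function $\wt W''$ has a zero within $Ce^{-(1-\varepsilon)N}$ of $a^*$. By the convexity of $\wt W'$, this zero is $\wt a^*$. Now \eqref{value} gives $\sup_x|\wt v-v|\le Ce^{-(1-\varepsilon)N}$. Let $\varepsilon\downarrow0$, $K\uparrow\kappa_p$ and $L\downarrow a^*$. \qed

\subsection{Proof of Propositions \ref{prop_beta} and \ref{prop_lattice}}
For Proposition \ref{prop_beta} we may assume that $\|\wt W-W\|_L\le W(L/2)/2$. Lemma \ref{lem_apriori}(1) then bounds $\wt\sigma$ and $\wt\psi(s_0)$. Since $f_\beta\le f_1$, it also bounds $\wt m$. With $h$ as in \eqref{h}, put $H(x):=\sigma^2/2+\int_0^xh$. Then $H$ and $\wt H$ are bounded on $[0,L]$ uniformly in $\beta$. We have $H'''=f$, and $H$ has Laplace transform $(\psi(s)-q)/s^3$. Therefore
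\[
(W-\wt W)*H*\wt H=(\wt H-H)*\frac{x^2}2.
\]
The sixth derivative of the right side is $f_\beta-f$. Fix a nonzero smooth $\varphi\ge0$ with compact support in $(0,L)$. Testing against $\varphi^{(6)}$ gives
\[
\int\varphi\,(f_\beta-f)\,\diff z\le C\|\wt W-W\|_L.
\]
On the support of $\varphi$ we have $f_\beta-f\ge c_4\beta$. This proves Proposition \ref{prop_beta}.

For Proposition \ref{prop_lattice}, put
\[
\theta_2(t):=\sum_{n\in\mathbb Z}e^{-(n+1/2)^2t},\qquad\theta_3(t):=\sum_{n\in\mathbb Z}e^{-n^2t},\qquad\theta_4(t):=\sum_{n\in\mathbb Z}(-1)^ne^{-n^2t},
\]
and
\[
S_u(t):=\frac{\theta_3(t)^2-u\theta_4(t)^2}\pi=\frac1\pi\Big(1-u+\sum_{n\ge1}\big(1-(-1)^nu\big)R_2(n)e^{-nt}\Big).
\]
Jacobi's transformation gives $tS_u(t)=\theta_3(\pi^2/t)^2-u\theta_2(\pi^2/t)^2$. Hence
\[
tS_u(t)=1+O\big(e^{-\pi^2/(2t)}\big)\qquad\text{as }t\downarrow0,
\]
uniformly in $u$. For all $t>0$ we have $tS_0(t)>1$. The classical identity $\theta_3(y)^2-\theta_2(y)^2=\theta_4(y/2)^2$, together with $0<\theta_4<1$, gives $tS_1(t)<1$. Define
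\[
f_{\beta,u}(z):=f(z)\exp\Big(-\lambda\int_0^{\beta z}\Big(S_u(t)-\frac1t\Big)\diff t\Big).
\]
Its logarithmic derivative is $-\alpha-\lambda\beta S_u(\beta z)$, so it has the form \eqref{lattice}. Moreover,
\[
f_{\beta,0}<f<f_{\beta,1}\ \text{ on }(0,\infty),\qquad|f_{\beta,u}/f-1|\le Ce^{-\pi^2/(2\beta L)}\ \text{ on }(0,L].
\]
The integral $\int_L^\infty f_{\beta,u}$ is continuous in $u$, since $f_{\beta,u}\le f_{\beta,1}$ and $f_{\beta,1}$ decays exponentially. So it equals $\Pi(L)$ for some $u\in[0,1]$. For this $u$, we have $|\wt\Pi-\Pi|\le Ce^{-\pi^2/(2\beta L)}\Pi$ on $(0,L]$. Lemma \ref{lem_transfer} completes the proof. \qed

\end{document}
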